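# On the Necessity of Penalizing the Fischer-Burmeister NCP-Function: Divergence Examples and a Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Chen and Kanzow added a penalty term to the Fischer-Burmeister function in order to obtain bounded level sets for monotone complementarity problems with a strictly feasible point. We show that the semismooth Newton method with Armijo line search can diverge on such problems when this term is omitted. We consider all NCP-functions $\phi$ that are symmetric, locally Lipschitzian and definable in an o-minimal structure, and that have, off their zero set, continuous positive partial derivatives whose sum is bounded away from zero. Within this class, the method with the usual gradient safeguard solves every strictly feasible monotone $C^1$ problem from every starting point if and only if $\phi(a,b)\to\infty$ as $a\to\infty$ for each $b>0$. The same criterion holds without the safeguard for problems with positive definite Jacobians. The counterexamples have three and two variables, respectively, bounded derivatives of all positive orders, a unique R-regular solution, and an open set of divergent starting points.

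**Key Words:** Nonlinear complementarity problems, NCP-functions, semismooth Newton method, strict feasibility, bounded level sets, divergence.

## 1 Introduction

Given a $C^1$ mapping $F:\mathbb R^n\to\mathbb R^n$, the *nonlinear complementarity problem* NCP($F$) asks for a point $x$ with
$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0 .$$
The problem is *monotone* if $(x-x')^T(F(x)-F(x'))\ge0$ for all $x,x'\in\mathbb R^n$. It is *strictly feasible* if $F(\hat x)>0$ for some $\hat x>0$. An *NCP-function* is a function $\phi:\mathbb R^2\to\mathbb R$ with zero set
$$N:=\{(a,b)\mid a\ge0,\ b\ge0,\ ab=0\}.$$
It turns NCP($F$) into an equation $\Phi(x)=0$ with a merit function $\Psi$, where
$$\Phi_i(x):=\phi(x_i,F_i(x)),\qquad \Psi(x):=\tfrac12\|\Phi(x)\|^2 .$$

A standard choice is the Fischer-Burmeister function [9]
$$\phi_{FB}(a,b)=a+b-\sqrt{a^2+b^2}.$$
De Luca, Facchinei and Kanzow [7] globalized Newton's method for the resulting equation by an Armijo search on $\Psi$, with gradient steps as a safeguard. Jiang [12] analyzed the method without this safeguard. Such convergence results describe accumulation points, whose existence is usually deduced from bounded level sets. For $\phi_{FB}$, however, the level sets of a strictly feasible monotone problem may be unbounded.

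Building on the merit functions of Luo and Tseng [16] and of Kanzow, Yamashita and Fukushima [15], Chen, Chen and Kanzow [3] removed this difficulty with the penalized function
$$\phi_\lambda(a,b)=\lambda\phi_{FB}(a,b)+(1-\lambda)a_+b_+,\qquad 0<\lambda<1 .$$
They suggested that it is nearly optimal among NCP-functions. Further functions and reformulations of this type were studied by Sun and Qi [18], Kanzow and Petra [14], and Chen, Huang and She [4].

These works provide sufficient conditions. They do not show that the method can fail without a penalty, and unbounded level sets alone are no evidence that it does. In the usual example $F\equiv1$, descent steps move large iterates back towards the solution. Moreover, in our second counterexample the exact Newton path for $\phi_{FB}$ still leads to the solution (Proposition 5.4).

In this paper we prove a converse for the class of *admissible* NCP-functions of Definition 2.1. For each of the two Newton methods, the condition
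$$\lim_{a\to\infty}\phi(a,b)=\infty\quad\text{for every } b>0 \tag{1}$$
is necessary and sufficient for global convergence on all strictly feasible monotone problems. For the method without safeguard, the Jacobians are taken to be positive definite so that the steps exist. In particular, no globally Lipschitzian admissible function is adequate, whereas a doubly logarithmic penalty is.

We also give one explicit problem on which the safeguarded method diverges for $\phi_{FB}$ and for the families in [5, 13]. On the same problem, the iterates for $\phi_\lambda$ attain the level set bound $O(1/(1-\lambda))$ up to a squared logarithm as $\lambda\to1$.

We know of no earlier published example in which either method diverges on a strictly feasible monotone problem. The closest counterexamples concern other methods. Ben Gharbia and Gilbert [1] showed that the undamped Newton-min method can cycle for a $P$-matrix. Mascarenhas [17], Jarre and Toint [11], and Bolte and Pauwels [2] constructed failures of Newton's method or flow in unconstrained minimization. From this literature we borrow the idea of choosing the orbit first and fitting the function to it.

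Section 2 studies admissible functions at infinity. Section 3 states the methods and proves the sufficiency of (1), which is a modest adaptation of [3]. Sections 4 and 5 contain the two constructions and the resulting characterization.

The norm $\|\cdot\|$ is Euclidean. We write $\psi:=\frac12\phi^2$, and subscripts $a,b$ denote partial derivatives with respect to the first and second argument. As in [3], $\partial_C\Phi(x)$ is the set of matrices whose $i$th row lies in Clarke's generalized gradient [6] of $\Phi_i$ at $x$. Results from [3] are numbered as in the preprint.

## 2 Properties of Admissible NCP-Functions

In this section we introduce our class of functions and describe those members that violate (1).

**Definition 2.1** *An NCP-function $\phi$ is called* admissible *if*

1. *$\phi$ is locally Lipschitzian, $C^1$ on $\mathbb R^2\setminus N$, and symmetric, i.e., $\phi(a,b)=\phi(b,a)$;*
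2. *there is a $c_0>0$ such that $\phi_a>0$, $\phi_b>0$ and $\phi_a+\phi_b\ge c_0$ on $\mathbb R^2\setminus N$;*
3. *$\phi$ is definable in an o-minimal structure on the real field.*

*An admissible function is called* penalizing *if it satisfies (1).*

Requirement 3 excludes oscillation at infinity. It holds for every semialgebraic function, and for every function built by finitely many arithmetic operations, maxima, real powers, exponentials and logarithms. Derivatives and pointwise limits of definable functions are definable. We also use the following consequences of the monotonicity and cell decomposition theorems, see [8, Section 4].

* **(O1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function of one variable is $C^2$ outside a finite set and has one-sided limits in $\mathbb R\cup\{\pm\infty\}$.
* **(O2)** For definable $\phi:\mathbb R^2\to\mathbb R$ there is a finite set $E$ with the following property. For each compact interval $I\subset\mathbb R\setminus E$ there is an $a_0$ such that $\phi$ is $C^2$ on $[a_0,\infty)\times I$, and neither $\phi_{aa}$ nor $\phi_{ab}$ changes sign there.

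To obtain (O2), decompose the $(b,a)$-plane into cells and take the top cell over each interval of the $b$-axis.

**Proposition 2.2** *An admissible function has the following properties:*

1. *$\phi$ is nondecreasing in each variable, and $\phi(a,b)/\min\{a,b\}\ge c_0$ off $N$.*
2. *$\psi$ is $C^1$, with $\nabla\psi=0$ on $N$ and $\psi_a\psi_b>0$ off $N$.*

**Proof.** Result 1: Monotonicity follows from Requirement 2 and continuity. The line $t\mapsto(a-t,b-t)$ meets $N$ only at $t=\min\{a,b\}$. Integrating $\phi_a+\phi_b\ge c_0$ along it gives the inequality.

Result 2: Off $N$ we have $\nabla\psi=\phi\nabla\phi$. Since $\phi$ is locally Lipschitzian, this tends to zero at $N$, where $\psi$ is differentiable with zero gradient. □

Two families of examples are
$$a+b-(|a|^\nu+|b|^\nu)^{1/\nu}\quad(1<\nu<\infty),\qquad a+b-\sqrt{(a-b)^2+\tau ab}\quad(0<\tau<4), \tag{2}$$
see [5] and [13]. Both contain $\phi_{FB}$. In each case a strictly convex norm is subtracted from $a+b$, and the coordinate unit vectors have norm one. This gives Requirement 2, with $c_0$ equal to $2$ minus the norm of $(1,1)$. Direct differentiation shows that, as $a\to\infty$ and uniformly for bounded $b$,
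$$\phi(a,b)\to\kappa_0b,\qquad\phi_b(a,b)\to\kappa_0,\qquad\phi_a(a,b)=O(a^{-\nu}). \tag{3}$$
Here $\kappa_0=1$ for the first family, while $\kappa_0=2-\tau/2$ and $\nu=2$ for the second. So these functions are admissible but not penalizing. The function $\phi_\lambda$ is admissible and penalizing.

The next result provides a substitute for (3) whenever (1) fails.

**Lemma 2.3** *Let $\phi$ be admissible with $\sup_a\phi(a,b_0)<\infty$ for some $b_0>0$. For $b<b_0$ put*
$$\chi(b):=\lim_{a\to\infty}\phi(a,b),\qquad\omega(b):=\tfrac12\chi(b)^2 .$$
*There is a finite set $E\ni0$ such that the following statements hold with $D:=(-\infty,b_0)\setminus E$:*

1. *On $D$, the function $\chi$ is $C^2$, $\chi'(b)\ge c_0$ and $\chi(b)/b\ge c_0$.*
2. *For each compact $I\subset D$ there is a nonincreasing integrable function $\mu:[0,\infty)\to(0,\infty)$ such that, as $a\to\infty$ and uniformly for $b\in I$,*
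$$\phi(a,b)\to\chi(b),\qquad\phi_b(a,b)\to\chi'(b),\qquad\phi_a(a,b)/\mu(a)\to0 .$$
3. *$\lim_{b\uparrow0}\omega'(b)=0$ and $\lim_{b\uparrow0}\omega''(b)\ge c_0^2$.*

**Proof.** Results 1 and 2: By Proposition 2.2, $\chi$ is finite and $\chi(b)/b\ge c_0$ for $b\ne0$. Start with the set $E$ from (O2), enlarged by $0$. The limit $\zeta(b):=\lim_{a\to\infty}\phi_b(a,b)\in[0,\infty]$ exists on $D$, and Fatou's lemma gives
$$\int_{b'}^{b''}\zeta\le\chi(b'')-\chi(b').$$
Hence $\zeta$ is finite almost everywhere. By (O1), we may enlarge $E$ so that $\zeta$ is finite and $C^1$ on $D$.

It suffices to treat an interval $I=[b',b'']\subset D$, since the functions $\mu$ of finitely many intervals can be added. By (O2), $\phi_b$ is monotone in $a$ on $[a_0,\infty)\times I$. Dini's theorem shows that $\phi_b\to\zeta$ uniformly on $I$. Consequently $\phi\to\chi$ uniformly and $\chi'=\zeta$.

On the same strip, $\phi_a$ is monotone in $b$, so that
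$$\phi_a(a,b)\le\mu_0(a):=\phi_a(a,b')+\phi_a(a,b'').$$
Both summands are positive, integrable and monotone, and therefore nonincreasing. Thus $a\mu_0(a)\to0$. In particular, Requirement 2 yields $\chi'\ge c_0$. Choose an increasing sequence $a_j\ge\max\{1,a_0\}$ with $a_j\mu_0(a_j)+\int_{a_j}^\infty\mu_0\le2^{-j}$, and put
$$\mu(a):=\sum_{j\ge1}\mu_0(\max\{a,a_j\}).$$
This function is finite, nonincreasing and integrable, and $\mu(a)\ge j\mu_0(a)$ for $a\ge a_j$.

Result 3: For $-1\le b<0$ and some constant $L$, we have
$$c_0|b|\le|\chi(b)|\le|\phi(0,b)|\le L|b|.$$
Both limits exist by (O1). By l'Hôpital's rule, they equal the limits of $\omega(b)/b$ and $2\omega(b)/b^2$, respectively. □

## 3 Semismooth Newton Methods and Bounded Level Sets

We treat two versions of the method. The *safeguarded method* is that of [7] and [3, Algorithm 4.1], with termination tolerance zero. The *pure method* always takes the Newton direction.

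**Algorithm 3.1** *(Damped Semismooth Newton Method)*

*(S.0) Fix $\beta\in(0,1)$, $\sigma\in(0,\frac12)$, $\rho>0$, $p>2$ and $x^0\in\mathbb R^n$. Put $k:=0$.*

*(S.1) Stop if $\nabla\Psi(x^k)=0$.*

*(S.2) Take $V_k\in\partial_C\Phi(x^k)$ and solve $V_kd^k=-\Phi(x^k)$. In the safeguarded method, use $d^k:=-\nabla\Psi(x^k)$ instead if the system is unsolvable or if $\nabla\Psi(x^k)^Td^k>-\rho\|d^k\|^p$.*

*(S.3) Find the largest $t\in\{1,\beta,\beta^2,\dots\}$ with*
$$\Psi(x^k+td^k)\le\Psi(x^k)+\sigma t\nabla\Psi(x^k)^Td^k .$$
*Put $x^{k+1}:=x^k+td^k$, increase $k$ by one and return to (S.1).*

We say that a method *solves* NCP($F$) from $x^0$ if it stops at a solution, or if it generates a bounded sequence whose accumulation points are all solutions.

Let $\phi$ be admissible. Then $\Psi$ is $C^1$, and so is $\Phi_i$ near any point where it does not vanish. Hence $\nabla\Psi(x)=V^T\Phi(x)$ for all $V\in\partial_C\Phi(x)$. Every Newton direction $d$ therefore satisfies
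$$\nabla\Psi(x)^Td=-2\Psi(x), \tag{4}$$
and it passes the test in (S.2) exactly when $\rho\|d\|^p\le2\Psi(x)$.

The next result uses the standard arguments of [7, 10].

**Proposition 3.2** *Let $\phi$ be admissible and $F$ monotone. Then all stationary points of $\Psi$ and all accumulation points of the safeguarded method solve NCP($F$). If $F'(x)$ is positive definite for all $x$, then the pure method is well defined and its accumulation points are solutions as well.*

**Proof.** Write $\nabla\Psi(x)=A+F'(x)^TB$, where $A_i=\psi_a(x_i,F_i(x))$ and $B_i=\psi_b(x_i,F_i(x))$. Then $B^T\nabla\Psi(x)\ge A^TB$, which is positive unless $x$ is a solution.

By the chain rule, each $V\in\partial_C\Phi(x)$ has the form $D_a+D_bF'(x)$. The diagonal matrices $D_a,D_b$ are nonnegative and locally bounded, and the diagonal entries of $D_a+D_b$ are at least $c_0$. For any matrix of this form, $Vd=0$ implies $d_i(F'(x)d)_i\le0$ for all $i$. In the positive definite case these matrices are therefore nonsingular, and by compactness their inverses are locally bounded.

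Suppose that a subsequence generated by either method converges to a point $\bar x$ that is not a solution. Along it, the directions $d^k$ are bounded, and the negative numbers $\nabla\Psi(x^k)^Td^k$ are bounded away from zero. Uniform continuity of $\nabla\Psi$ near $\bar x$ gives a positive lower bound for the step sizes. Then $\Psi$ decreases by a fixed amount infinitely often, which is impossible. □

We next adapt the level set argument of [3, Proposition 3.10] to condition (1).

**Proposition 3.3** *If $\phi$ is penalizing and NCP($F$) is monotone and strictly feasible, then all level sets of $\Psi$ are bounded. For $\phi=\phi_\lambda$, $\lambda\in[\frac12,1)$ and a fixed level, their radius is $O(1/(1-\lambda))$.*

**Proof.** Let $\hat x$ be strictly feasible, and let $2\delta$ be the smallest component of $(\hat x,F(\hat x))$. For $x$ in a given level set, denote by $l_i$ and $h_i$ the smaller and the larger of $x_i$ and $F_i(x)$. By Proposition 2.2, the numbers $l_i$ are bounded. We claim that, for some constant $C$,
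$$(x_i-\hat x_i)(F_i(x)-F_i(\hat x))\le C-\delta h_i . \tag{5}$$
If $l_i<\delta$, the factor containing $l_i$ is bounded and at most $-\delta$, which gives (5). If $l_i\ge\delta$, then $\phi(h_i,\delta)\le\phi(h_i,l_i)$ is bounded. So $h_i$ is bounded by (1), and (5) holds again.

The left-hand sides of (5) have a nonnegative sum. Hence all $h_i$ are bounded. For $\phi_\lambda$, the bound on $l_i$ is uniform in $\lambda$, and in the second case $(1-\lambda)\delta h_i\le\phi_\lambda(h_i,l_i)$. Thus $C=O(1/(1-\lambda))$. □

All our examples will be monotone with $F(0)>0$. Such a problem is strictly feasible. Any solution satisfies $x^TF(0)\le x^TF(x)=0$, so $x^*=0$ is the only one. This solution is strictly complementary, and it is R-regular because no component of $F(x^*)$ vanishes.

## 4 Divergence of the Safeguarded Method

In this section we construct a valley of $\Psi$ that descends towards infinity. Without a penalty, the positive residuals pull the iterates back only by an integrable force. A small monotone perturbation acting on a negative residual can overcome this force.

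Let $b_+>0>b_-$ be interior points of compact intervals $I_+\subset(0,\infty)$ and $I_-\subset(-\infty,0)$, and put $I:=I_+\cup I_-$. Let $\chi$ be a $C^1$ function on $I$ with $\chi(b)/b>0$ and $\chi'>0$, and put $\omega:=\frac12\chi^2$. Given positive vectors $m,\ell\in\mathbb R^2$, define $q:=(b_+,b_-)^T+b_+m$ and, for $z$ near $b_+$,
$$W(z):=\omega(q_1-m_1z)+\omega(q_2-m_2z)+\omega(z),\qquad\Theta(z):=\sum_{i=1}^2\ell_i\,\omega'(q_i-m_iz).$$
We require that
$$q>0,\qquad\Theta(b_+)<0,\qquad b_+\text{ is a strict local minimizer of }W. \tag{6}$$

For a nondecreasing $C^1$ function $g$ and $x=(y,z)\in\mathbb R^2\times\mathbb R$, set
$$F(y,z):=\begin{pmatrix}q-zm+g(s)\ell\\ 1+m^Ty\end{pmatrix},\qquad s:=\ell^Ty . \tag{7}$$
The Jacobian of $F$ is a skew-symmetric matrix plus the positive semidefinite block $g'(s)\ell\ell^T$. Hence $F$ is monotone.

Finally, let $K$ be the open convex cone of all $y>0$ for which the ratio of $y_1/\ell_1$ to $y_2/\ell_2$ lies in $(\frac12,2)$. There are constants $c_1,c_2>0$ such that $y_1$, $y_2$ and $F_3(x)$ belong to $[c_1s,c_2s]$ whenever $y\in K$ and $s\ge1$.

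**Lemma 4.1** *Assume (6). There is an $\varepsilon>0$, depending only on $\chi,I,b_\pm,m,\ell,\rho,p$, with the following property. Let $\phi$ be admissible, let $1\le s_0<s_1\le\infty$, and suppose that*
$$\begin{gathered}|g(s)|\le\varepsilon,\qquad0<g'(s)\le\varepsilon,\qquad\phi_a(a,b)\le\varepsilon g'(s),\\ |\phi(a,b)-\chi(b)|\le\varepsilon,\qquad|\phi_b(a,b)-\chi'(b)|\le\varepsilon\end{gathered} \tag{8}$$
*for all real $s\in[s_0,s_1]$, $a\in[c_1s,c_2s]$ and $b\in I$. Start the safeguarded method for (7) in the open set*
$$U:=\{(y,z)\mid y\in K,\ \ell^Ty>s_0,\ |z-b_+|<\varepsilon\}.$$

1. *If $s_1<\infty$, then $\ell^Ty^k>s_1$ for some $k$.*
2. *If $s_1=\infty$, then $\|x^k\|\to\infty$ and $\inf_k\Psi(x^k)>0$.*

**Proof.** Choose $\eta_1>0$ so small that the following holds for $|z-b_+|\le\eta_1$:

* $z$ and $q_1-m_1z$ are interior to $I_+$, and $q_2-m_2z$ is interior to $I_-$;
* $\Theta(z)<0$, and $W(z)>W(b_+)$ unless $z=b_+$.

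Since $W'(b_+)=0$, there is an $\eta_2\in(0,\eta_1/2]$ with $|W'(z)|\le\eta_1/4$ for $|z-b_+|\le\eta_2$. Put
$$\Gamma:=\min\{W(z)-W(b_+)\mid\eta_2\le|z-b_+|\le\eta_1\}>0,$$
$$X:=\{(y,z)\mid y\in K,\ s_0\le\ell^Ty\le s_1,\ |z-b_+|\le\eta_1\}.$$
Below, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly on $X$ and uniformly in all $\phi,g,s_0,s_1$ satisfying (8).

For small $\varepsilon$ and $x\in X$, we have $F_1\in I_+$ and $F_2\in I_-$. By symmetry, $\Phi_3=\phi(F_3,z)$, so (8) applies to all three components of $\Phi$. We obtain
$$\begin{aligned}\Psi(x)&=W(z)+o(1),\\ \partial_z\Psi(x)&=\psi_b(F_3,z)-\sum_{i=1}^2m_i\psi_b(y_i,F_i)=W'(z)+o(1),\\ \nabla_y\Psi(x)&=g'(s)\Big(\sum_{i=1}^2\ell_i\psi_b(y_i,F_i)\Big)\ell+\begin{pmatrix}\psi_a(y_1,F_1)\\ \psi_a(y_2,F_2)\end{pmatrix}+\psi_a(F_3,z)\,m\\&=g'(s)\big(\Theta(z)\ell+o(1)\big).\end{aligned} \tag{9}$$
In particular, $-\nabla_y\Psi(x)\in K$ for small $\varepsilon$.

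We next show that no Newton direction is accepted on $X$. By (4), an accepted direction $d$ is bounded independently of $\varepsilon$. The first and third Newton equations then give
$$m_1\phi_b(y_1,F_1)\,d_3=\Phi_1(x)+o(1),\qquad\phi_b(F_3,z)\,d_3=-\Phi_3(x)+o(1).$$
Both $\Phi_1$ and $\Phi_3$ have a positive lower bound on $X$. So $d_3$ would be both positive and negative. Hence the method takes gradient steps on $X$.

Now decrease $\varepsilon$ so that the errors in the first two lines of (9) are at most $\min\{\Gamma/4,W(b_+)/2\}$ and $\eta_1/4$, respectively. Define
$$T:=\{x\in X\mid|z-b_+|<\eta_2,\ \Psi(x)<W(b_+)+\Gamma/2\}.$$
For small $\varepsilon$, every point of $U$ with $\ell^Ty\le s_1$ lies in $T$.

Let $x^k\in T$. Then $y^{k+1}-y^k\in K$, so $y^{k+1}\in K$ and $\ell^Ty^{k+1}>\ell^Ty^k$. Since the step size is at most one,
$$|z^{k+1}-b_+|\le\eta_2+\eta_1/2\le\eta_1 .$$
If $\ell^Ty^{k+1}\le s_1$, it follows that $x^{k+1}\in X$. Descent then gives $W(z^{k+1})<W(b_+)+3\Gamma/4$. Therefore $|z^{k+1}-b_+|<\eta_2$ and $x^{k+1}\in T$.

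Thus either some iterate satisfies $\ell^Ty^k>s_1$, or all iterates lie in $T$. In the latter case $\Psi(x^k)\ge W(b_+)/2>0$. By Proposition 3.2, the sequence is then infinite and has no accumulation point. Hence $\|x^k\|\to\infty$, which is possible in $T$ only if $s_1=\infty$. □

**Theorem 4.2** *Let $\phi$ be admissible and not penalizing. There is a monotone $C^\infty$ mapping $F:\mathbb R^3\to\mathbb R^3$, with $F(0)>0$ and bounded derivatives of every positive order, that has the following property. For every choice of $\beta,\sigma,\rho,p$, there is a nonempty open set of starting points from which the safeguarded method satisfies*
$$\|x^k\|\to\infty\quad\text{and}\quad\inf_k\Psi(x^k)>0 .$$

**Proof.** Take $\chi,\omega,D$ from Lemma 2.3 and fix a positive $b_+\in D$. For a negative $b_-\in D$, put
$$m_1:=2,\qquad m_2:=\omega'(b_+)/|\omega'(b_-)|,\qquad\ell:=(1,2m_2)^T .$$
Then
$$\Theta(b_+)=-\omega'(b_+)<0,\qquad W'(b_+)=0,\qquad W''(b_+)=5\omega''(b_+)+m_2^2\,\omega''(b_-).$$
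By Result 3 of Lemma 2.3, both $m_2$ and $W''(b_+)$ tend to infinity as $b_-\uparrow0$. We can therefore fix $b_-$ so that (6) holds.

Choose $I\subset D$ as above. Let $\mu$ be the corresponding function from Lemma 2.3, extended by zero to the negative axis. Take a $C^\infty$ function $J\ge0$ with support in $[0,1]$ and integral one, and define $g$ by
$$g'(s):=\gamma\int_0^1\mu(c_1(s-r))J(r)\,dr,\qquad g(s):=-\int_s^\infty g'(r)\,dr .$$
Here $\gamma>0$ is so small that $q+g(0)\ell>0$, i.e., $F(0)>0$.

All derivatives of $g$ are bounded, and $g(s),g'(s)\to0$ as $s\to\infty$. Moreover, $g'(s)\ge\gamma\mu(a)$ for $s\ge1$ and $a\ge c_1s$. By Result 2 of Lemma 2.3, for any $\varepsilon>0$ the estimates (8) hold with $s_1=\infty$ and $s_0$ sufficiently large. Lemma 4.1 completes the proof. □

For the functions in (2), a single explicit problem suffices. It also shows how far the iterates can travel when the penalty is present but small.

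**Corollary 4.3** *Let*
$$F(x):=\begin{pmatrix}4-3x_3+g(x_1+2x_2)\\ 1-2x_3+2g(x_1+2x_2)\\ 1+3x_1+2x_2\end{pmatrix},\qquad g(s):=\frac{-1}{\log\big(8+\log(1+e^s)\big)} .$$
*Then $F$ is analytic and monotone, and $F(0)>0$. For any $\beta,\sigma,\rho,p$, the safeguarded method has the following properties:*

1. *For each function in (2), and in particular for $\phi_{FB}$, we have $\|x^k\|\to\infty$ from a nonempty open set of starting points.*
2. *There is a nonempty open set of starting points, each of which admits constants $c,C>0$ such that the iterates for $\phi_\lambda$ satisfy*
$$\frac{c}{(1-\lambda)\log^2(1-\lambda)}\ \le\ \sup_k\|x^k\|\ \le\ \frac{C}{1-\lambda}$$
*for all $\lambda<1$ sufficiently close to $1$.*

**Proof.** The function $g$ is increasing, $-\frac12<g<0$, and
$$g(s)\to0,\qquad g'(s)\,s\log^2s\to1\qquad(s\to\infty).$$
The mapping $F$ is (7) with $b_\pm=\pm1$, $m=(3,2)^T$ and $\ell=(1,2)^T$. For $\chi(b)=\kappa_0b$ we find
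$$W(z)=\kappa_0^2\big(7(z-1)^2+\tfrac32\big),\qquad\Theta(1)=-\kappa_0^2,$$
so (6) holds. Result 1 follows from (3) and Lemma 4.1, because $s^{-\nu}/g'(s)\to0$.

For Result 2, take $\chi(b)=b$ and $\phi=\phi_\lambda$. Uniformly for $a\ge1$ and $b\in I$,
$$|\phi-b|+|\phi_b-1|=O\big(a^{-1}+(1-\lambda)a\big),\qquad\phi_a=O\big(a^{-2}+1-\lambda\big).$$
Hence, for $\lambda$ near $1$, the estimates (8) hold with a large $s_0$ independent of $\lambda$ and with
$$s_1=\frac{c'}{(1-\lambda)\log^2(1-\lambda)},$$
where $c'>0$ is a small constant. Lemma 4.1 gives the lower bound. The upper bound follows from Proposition 3.3, since $\Psi(x^0)$ is bounded uniformly in $\lambda$. □

## 5 Divergence of the Pure Method and the Characterization

The iterates of Section 4 escape by gradient steps, so one might attribute the failure to the safeguard. We now show that Newton steps can fail as well, even for the minimization of a strictly convex function over $\mathbb R^2_+$. The iterates will jump back and forth across the diagonal, and their size will grow geometrically.

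**Theorem 5.1** *Let $\phi$ be admissible and not penalizing, and let $\beta\in(0,1)$. There is a $C^\infty$ function $f:\mathbb R^2\to\mathbb R$ such that $F:=\nabla f$ has the following properties:*

1. *$F(0)>0$, and $F'(x)$ is positive definite for all $x$. The mapping $F$ and each of its derivatives are bounded.*
2. *There is a nonempty open set of starting points from which, for every $\sigma\in(0,\frac12)$, the pure method satisfies $\|x^k\|\ge4^k$ for all $k$ and $\inf_k\Psi(x^k)>0$.*

**Proof.** *Step 1: Scales.* In the notation of Lemma 2.3, choose $b_+>0>b_-$ in $D$ with $b_++b_->0$. Surround them by compact intervals $I_\pm\subset D$ with $\min I_++\min I_->0$, and let $\mu$ belong to $I:=I_+\cup I_-$. There are constants $c_3,C_3>0$ such that, for $b\in I$ and all large $a$,
$$c_3\le\psi(a,b)\le C_3,\qquad c_3\le|\psi_b(a,b)|\le C_3,\qquad|\psi_a(a,b)|\le\mu(a). \tag{10}$$
Both $\psi_a$ and $\psi_b$ have the sign of $b$ there. Put
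$$P_\pm:=\frac{|\chi(b_\pm)|}{\chi'(b_\pm)},\qquad\kappa:=\frac{20}{1-\beta},\qquad R_j:=4^j,$$
$$H_j:=(\kappa R_j,3\kappa R_j),\qquad L_j:=(R_j,3R_j),\qquad B_j:=H_j\times L_j .$$

Since $\mu$ is nonincreasing and integrable, $\sum_jR_j\mu(R_j)<\infty$. We only use indices $j\ge j_0$, where $j_0$ is large and will be fixed last. Let $t_j$ be the smallest element of $\{1,\beta,\beta^2,\dots\}$ with $t_j\ge R_j\mu(R_j)$. Then $\beta t_j<R_j\mu(R_j)$, so $\sum_jt_j<\infty$.

*Step 2: The function $f$.* We define two convex functions $u,v$ on $\mathbb R$ through their second derivatives. For $j\ge j_0$, set
$$u''(s):=\frac{t_jP_+}{s-2R_{j+1}}\quad(s\in H_j),\qquad v''(s):=\frac{t_jP_-}{2\kappa R_{j+1}-s}\quad(s\in L_j). \tag{11}$$
Outside these intervals we use the following expressions, where the constant $\Lambda>0$ will be chosen in Step 3:

* $u''=t_j/R_j$ between $H_j$ and $H_{j+1}$;
* $v''=\Lambda(t_j+t_{j+1})/R_j$ between $L_j$ and $L_{j+1}$;
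* $u''(s)=t_{j_0}e^{s-\kappa R_{j_0}}$ to the left of $H_{j_0}$, and $v''(s)=t_{j_0}e^{s-R_{j_0}}$ to the left of $L_{j_0}$.

On the unit intervals adjacent to each $H_j$ or $L_j$, we join (11) to the neighbouring expression by a convex combination, using translates of fixed smooth cut-off functions.

The resulting functions $u'',v''$ are positive and smooth, and they are bounded together with each of their derivatives. For fixed $\Lambda$, their integrals over $\mathbb R$ are $O(\sum_{j\ge j_0}t_j)$. We normalize by $u'(+\infty)=b_+$ and $v'(+\infty)=b_-$. Then $u'\to b_+$ and $v'\to b_-$ uniformly on $\mathbb R$ as $j_0\to\infty$. In particular, for large $j_0$, $u'$ takes its values in $I_+$ and $v'$ in $I_-$.

Let $h$ be an even convex $C^\infty$ function with $h''(0)>0$ and $h(r)=|r|/2$ for $|r|\ge1$. Define
$$M_\pm(x):=\tfrac12(x_1+x_2)\pm h(x_1-x_2),\qquad f(x):=u(M_+(x))+v(M_-(x)).$$
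Then $F=\nabla f$ and each of its derivatives are bounded. Both components of $F(0)$ equal $\frac12\big(u'(h(0))+v'(-h(0))\big)>0$. Furthermore,
$$d^TF'(x)d=u''\,(\nabla M_+^Td)^2+v''\,(\nabla M_-^Td)^2+(u'-v')\,h''\,(d_1-d_2)^2 .$$
All three terms are nonnegative. If they vanish, then $d_1+d_2=0$, and both $h'\cdot(d_1-d_2)$ and $h''\cdot(d_1-d_2)$ are zero. Since $h'$ and $h''$ have no common zero, $d=0$. This proves Result 1.

On each box $B_j$ we have $x_1-x_2\ge1$, and hence
$$F(x)=\big(u'(x_1),\,v'(x_2)\big)^T .$$
Also, $f$ and $\Psi$ are invariant under exchanging $x_1$ and $x_2$.

*Step 3: Decrease from one box to the next.* Let $x\in B_j$ and $x'\in B_{j+1}$, so that $x<x'$. On $[\kappa R_j,3\kappa R_{j+1}]$ we have $u''=O((t_j+t_{j+1})/R_j)$. Therefore (10) gives
$$\begin{aligned}\psi(x_1',u'(x_1'))-\psi(x_1,u'(x_1))&\le12\kappa R_j\mu(R_j)+C_3\int_{\kappa R_j}^{3\kappa R_{j+1}}u''\\&\le C_4(t_j+t_{j+1}),\end{aligned}$$
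where $C_4$ is independent of $j$, $j_0$ and $\Lambda$. In the second component, both partial derivatives of $\psi$ are negative. Thus
$$\psi(x_2',v'(x_2'))-\psi(x_2,v'(x_2))\le-c_3\int_{3R_j}^{4R_j}v''\le-\tfrac12c_3\Lambda(t_j+t_{j+1}).$$
With $\Lambda:=2(C_3+C_4)/c_3$, the sum of these two differences is at most $-C_3t_j$. We take $\Lambda$ twice as large as this. Since $\Psi(x)\le2C_3$ by (10), we obtain
$$\Psi(x')\le\Psi(x)-2C_3t_j\le(1-t_j)\Psi(x)\qquad\text{for all }x\in B_j,\ x'\in B_{j+1}. \tag{12}$$

*Step 4: The Newton direction.* From now on, the symbol $o(\cdot)$ refers to $j_0\to\infty$, uniformly for $j\ge j_0$ and $x\in B_j$. On $B_j$ the Newton system is diagonal, and its solution is
$$d_1=\frac{-\phi(x_1,F_1)}{\phi_a(x_1,F_1)+\phi_b(x_1,F_1)u''(x_1)},\qquad d_2=\frac{-\phi(x_2,F_2)}{\phi_a(x_2,F_2)+\phi_b(x_2,F_2)v''(x_2)} .$$
By Lemma 2.3, the terms $\phi_a$ are $o(\mu(R_j))$, and hence $o(t_j/R_j)$. By (11), $u''(x_1)$ and $v''(x_2)$ are at least a fixed positive multiple of $t_j/R_j$. Consequently,
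$$d_1=-(1+o(1))\frac{P_+}{u''(x_1)},\qquad d_2=(1+o(1))\frac{P_-}{v''(x_2)} .$$
Inserting (11) yields
$$x+t_jd=(2R_{j+1},\,2\kappa R_{j+1})^T+o(R_j). \tag{13}$$
The leading term is the centre of the mirror image $L_{j+1}\times H_{j+1}$ of $B_{j+1}$. So $x+t_jd$ lies in this mirror image if $j_0$ is large.

*Step 5: The line search.* By (4), (12) and $\sigma<\frac12$, the step size $t_j$ satisfies the Armijo condition. Any earlier trial value satisfies $t\ge t_j/\beta$. Since $d_1<0$ and $(1-\beta)x_1\ge20R_j$, (13) gives
$$x_1+td_1\le\frac{8R_j-(1-\beta)x_1}{\beta}+o(R_j)\le-R_j .$$
By Proposition 2.2, for large $j_0$ we then have
$$\Psi(x+td)\ge\tfrac12c_0^2R_j^2>2C_3\ge\Psi(x).$$
All earlier trial values are therefore rejected.

Fix $j_0$ so large that all the preceding requirements hold. One iteration maps $B_j$ into the mirror image of $B_{j+1}$. By symmetry, it maps the mirror image of $B_j$ into $B_{j+1}$. Hence, for $x^0\in B_{j_0}$, the iterate $x^k$ lies in $B_{j_0+k}$ or in its mirror image. Together with (10), this proves Result 2. □

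We can now state the characterization.

**Theorem 5.2** *Let $\phi$ be admissible, and fix any parameters in Algorithm 3.1. Then the following statements are equivalent:*

1. *$\phi$ is penalizing.*
2. *$\Psi$ has bounded level sets for every strictly feasible monotone NCP($F$).*
3. *The safeguarded method solves every strictly feasible monotone NCP($F$) from every starting point.*
4. *The pure method solves every strictly feasible NCP($F$) with everywhere positive definite Jacobian from every starting point.*

**Proof.** Statement 1 implies Statement 2 by Proposition 3.3. Statement 2 implies Statements 3 and 4 by Proposition 3.2. If Statement 1 fails, then Statement 3 fails by Theorem 4.2, and Statement 4 fails by Theorem 5.1. □

**Corollary 5.3** *Statements 2–4 of Theorem 5.2 fail for every globally Lipschitzian admissible function. In particular, they fail for every admissible function that is positively homogeneous of degree one.*

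**Proof.** If $L$ is a global Lipschitz constant, then $\phi(a,b)=\phi(a,b)-\phi(a,0)\le Lb$ for $a,b>0$, contrary to (1). A function that is positively homogeneous of degree one and Lipschitzian near the origin is globally Lipschitzian. □

On the other hand, very little growth is needed. The function
$$\phi_{FB}(a,b)+\theta(a_+)\theta(b_+),\qquad\theta(s):=\log(1+\log(1+s)),$$
is admissible and penalizing. It stays bounded along $(a,a^{-1/2})$ as $a\to\infty$. So the property that $a_+b_+\to\infty$ forces $|\phi(a,b)|\to\infty$, established for $\phi_\lambda$ in [3, Proposition 2.1], can be weakened for monotone problems. Theorem 5.2 says that, among admissible functions, it can be weakened exactly to (1).

We finally show that, for $\phi_{FB}$, the divergence in Theorem 5.1 is caused by the discrete steps and is not inherited from the continuous Newton path.

**Proposition 5.4** *Let $\phi=\phi_{FB}$, let NCP($F$) be monotone and strictly feasible, and suppose that no component of $r:=\Phi(x^0)$ vanishes. Then the set*
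$$\{x\mid\Phi(x)=tr\text{ for some }t\in[0,1]\}$$
*is compact. If $F'$ is everywhere positive definite, there is a continuous curve $x(t)$, $t\in[0,1]$, with $x(1)=x^0$ and $\Phi(x(t))=tr$.*

**Proof.** The equation $\phi_{FB}(a,b)=c$ implies $a\ge c$, $b\ge c$ and $(a-c)(b-c)=c^2/2$. Hence, if $\Phi(x)=tr$, the vectors $\xi:=x-tr$ and $w:=F(x)-tr$ are nonnegative, and $\xi^Tw\le\|r\|^2/2$. Let $\hat x$ be strictly feasible. The components of
$$\bar\xi:=t(x^0-r)+(1-t)\hat x,\qquad\bar w:=t(F(x^0)-r)+(1-t)F(\hat x)$$
lie between two positive constants independent of $t$. Add the monotonicity inequalities for the pairs $(x,x^0)$ and $(x,\hat x)$ with weights $t$ and $1-t$. This gives
$$(\xi-\bar\xi)^T(w-\bar w)+t(1-t)(x^0-\hat x)^T(F(x^0)-F(\hat x))\ge0 .$$
So $\xi^T\bar w+\bar\xi^Tw$ is bounded, and therefore $x$ is bounded. The set is closed by continuity.

In the positive definite case, all matrices in $\partial_C\Phi(x)$ are nonsingular. By Clarke's inverse function theorem [6, Theorem 7.1.1], $\Phi$ is then a local homeomorphism. The segment from $r$ to $0$ has a compact preimage, so it lifts to a curve starting at $x^0$. □

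## 6 Final Remarks and Extensions

For admissible NCP-functions, bounded level sets on the class of strictly feasible monotone problems are equivalent to global convergence of either version of Algorithm 3.1, in the sense of Theorem 5.2. The penalty of Chen, Chen and Kanzow can be made to grow much more slowly. It cannot be capped, and it cannot be switched off on a strip of fixed width along the axes.

Both examples survive the nonmonotone line search used in the implementation of [3]. That search reduces to the Armijo rule for gradient steps, which are the only steps taken in Theorem 4.2. In Theorem 5.1, any reference value between $\Psi(x^k)$ and $2C_3$ produces the same iterates.

The second example is also stable under errors in the iterates. By (13), each step lands near the centre of the next box, and (12) holds on the whole box. An error of norm at most $R_j$ in the step leaving $B_j$ therefore does not prevent divergence.

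Some questions remain open. Symmetry of $\phi$ is not used in Lemma 2.3 or Theorem 5.1, but it is used in Theorem 4.2. We do not know whether a penalty along only one of the two axes can suffice for the safeguarded method when $F$ has bounded derivatives. Definability enters only through Lemma 2.3, and we do not know whether it can be dropped. Finally, our examples are nonlinear and concern the Armijo rule. They make no assertion about affine problems or exact line searches.
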